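# Facilitation and the limit of coincidence detection under slowly changing firing rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an integrate-and-fire neuron with a fixed threshold that must detect synchronous spikes in a fraction $\alpha$ of its $N\to\infty$ excitatory Poisson afferents. Their common firing rate is an unknown band-limited function of time, lying between $f_-$ and a fixed multiple of $f_-$. Let $n$ be the mean number of spikes per afferent and per Nyquist interval at the rate $f_-$. For large $n$, instantaneous synaptic currents and a fast membrane ($f_-\tau_m\le 1/n$), we prove that the smallest detectable value of $\alpha/(f_-\tau_m)$ is: 1) of order one for static or purely facilitating synapses, 2) of order $1/n$ for purely depressing synapses and for the Tsodyks–Markram family, and 3) $\exp[-(1+o(1))\,n/\log n]$ when release may be any bounded nonnegative function of the spike history whose mean at the rate $f_-$ is at least $1/n$ of its maximum. Thus facilitation combined with depression can give an almost exponential advantage, which no adjustment of gain or threshold reproduces.

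## 1 Introduction

A neuron that acts as a coincidence detector (Abeles, 1982) has to distinguish synchronous input from a mere increase of activity. If the presynaptic rate is known, this can be done by choosing the threshold (Kempter et al., 1998). If the rate is unknown, the synapses can help. Short-term depression makes the mean current nearly independent of the rate (Abbott et al., 1997; Tsodyks and Markram, 1997), and its consequences for reading synchrony have been analysed in several models (Senn et al., 1998; Mikula and Niebur, 2003; Pantic et al., 2003).

Mejías and Torres (2006) added facilitation. Using simulations and approximate formulas, they found that it widens the range of constant rates over which one threshold detects coincidences. They also showed that a neuron with such synapses can fire when the rate changes. For a coincidence detector, this second response is an error. Taken together, the two observations raise a basic question. How well can synapses separate synchrony from a rate that is both unknown and changing, and is facilitation needed to do it? To our knowledge, the existing theory concerns particular kinetic models, including the refined mean-field equations for varying rates of Schmutz et al. (2020). It gives no limit that holds across release mechanisms.

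In this work we find that limit for a fast neuron with many excitatory Poisson afferents and slow, band-limited rate changes. We compare release rules after optimising the threshold, so that a larger synaptic gain counts for nothing. Depression alone improves the sensitivity of a static synapse by a factor of order $n$. The best rule whose mean efficacy is at least $1/n$ of its maximum improves it by $\exp[(1+o(1))\,n/\log n]$, and the constant $1$ in the exponent is exact. Such a rule must both facilitate and depress. The form of facilitation matters, since the Tsodyks–Markram model cannot do better than order $n$.

The synapse in effect estimates the reciprocal of the present rate, using a positive bounded statistic of past spikes. Sign and range constraints on unbiased estimators have been studied for independent samples (Keane and O'Brien, 1994; Jacob and Thiery, 2015). Exponential accuracy for band-limited signals is known in sigma-delta quantization on a regular grid (Güntürk, 2003; Deift et al., 2011). Our proofs borrow Poisson product estimators (Beskos et al., 2006), the duality argument of Nehari (1957) and Carleman's damping factor (Aizenberg, 1993). Complex-analytic lower bounds in a similar spirit appear in Polyanskiy et al. (2017). Standard facts on Hardy spaces and Poisson processes are taken from Garnett (1981) and Last and Penrose (2017).

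## 2 The model

A neuron has $N$ afferents. Of these, $M$ carry one common spike train, whose spikes we call *volleys*. The other $N-M$ form the background. The common train and the background trains are independent Poisson processes on the whole line, with the same deterministic rate $f(t)$.

The rate is only known to be *admissible*: it satisfies $f_-\le f\le f_+=bf_-$, and its spectrum lies in the frequency band $[-B,B]$. We put
$$n=\frac{f_-}{2B}.$$
We choose the unit of time so that $2\pi B=1$, and write $\lambda=f_-=n/\pi$, $\ell=\log\lambda$ and $f=\lambda r$. Then $1\le r\le b$, and Bernstein's inequality gives $|r^{(k)}|\le b$ for all $k$. The admissible class is invariant under shifts and time reversal.

All synapses follow one *release rule*. This is a measurable function $A\in[0,1]$ of the lags $t_1<t_2<\cdots$ of the earlier spikes at that synapse. A rule is *purely depressing* if adding an earlier spike never increases $A$, and *purely facilitating* if it never decreases $A$. Static rules are both.

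In the Tsodyks–Markram (TM) model (Tsodyks et al., 1998) with instantaneous inactivation,
$$A=Ux,\qquad U=U_{SE}+(1-U_{SE})u .$$
A spike replaces $(x,u)$ by $(x-A,U)$. Between spikes, $\dot x=(1-x)/\tau_{rec}$ and $\dot u=-u/\tau_{fac}$.

The membrane potential starts from $V(0)=0$, decays with time constant $\tau_m$, and jumps by $A$ for each afferent spike. On reaching the threshold $V_{th}>0$ the neuron fires, and $V$ is held at zero for a time $\tau_{ref}\le\tau_m$. A volley is a *hit* if the neuron fires at that instant. An output spike is *false* if it comes more than $\tau_m$ after the latest volley.

**Definition.** A rule *detects the fraction* $\alpha\in(0,1)$ if there are thresholds $V_{th}(N)$ such that, for $M=\lfloor\alpha N\rfloor$, $N\to\infty$ and every admissible $f$:

1. the probability of a false spike in any fixed interval $[0,t]$ tends to zero;
2. for each $t\ge1$, the probability of a hit, given a volley at $t$, has lower limit at least $1/2$.

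This is a version, valid at every time, of the criterion of Mejías and Torres (2006), who count failures and false spikes on average.

**Standing assumptions.** The ratio $b>1$ is fixed, $n$ is large, and $f_-\tau_m\le1/n$. The last condition gives the neuron time to recover from its reset between most volleys. Positive constants $c,C$ may depend on $b$ and on other fixed parameters, but not on $n$, $\tau_m$, $N$ or the rule.

## 3 Detection with a fixed threshold

Let $w_f(t)$ be the mean of $A$ for a spike arriving at time $t$, and let $J_f=fw_f$ be the mean current of one afferent. Let $v(t)$ be the potential that its spikes before $t$ would produce in the absence of resets. The mean of $v(t)$ is
$$\mu_f(t)=\int_0^\infty e^{-s/\tau_m}J_f(t-s)\,ds .$$
Write $\mu^*$ for the supremum of $\mu_f(t)$ over admissible $f$ and all $t$.

The threshold must lie above the largest background, and a volley must reach it from the smallest. The next statement makes this precise. It is proved in the appendix.

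**Proposition 1.**

*(a) If a rule detects $\alpha$, then for all admissible $f$ and all $t$,*
$$(1-\alpha)\,[\mu^*-\mu_f(t)]\le2\alpha\,[\mu_f(t)+w_f(t)].\tag{1}$$

*(b) Suppose that $|J_f(t)-J_0|\le\varepsilon J_0$ and $\mathbb P(A\ge A_{min})\ge3/4$ for all admissible $f$ and all $t$. Here $A_{min}>0$, $0<\varepsilon\le1$ and $f_+\tau_m[2+\log(1/\varepsilon)]\le1/8$. If $N\ge4$ and*
$$M\ge\frac{C}{A_{min}}\Big(\varepsilon N\tau_mJ_0+\sqrt{Nf_+\tau_m\log N}+\log N\Big),\tag{2}$$
*then one threshold has the following properties for every admissible $f$. A false spike occurs in $[0,t]$ with probability at most $2f_+t/N^2$, and a volley at any $t\ge1$ is a hit with probability at least $1/2$. In particular, the rule detects every fraction $\alpha>C\varepsilon\tau_mJ_0/A_{min}$.*

A rule that detects some fraction has $w_f>0$ at every constant admissible rate, since otherwise $V$ would stay at zero. In proving lower bounds we may assume $\alpha\le1/2$.

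## 4 Effect of depression or facilitation alone

**Theorem 1.** *Under the standing assumptions:*

*(i) A purely facilitating rule can detect only fractions $\alpha\ge cf_-\tau_m$. A static rule detects $\alpha=Cf_-\tau_m$.*

*(ii) A purely depressing rule can detect only fractions $\alpha\ge cf_-\tau_m/n$. A purely depressing TM rule detects $\alpha=Cf_-\tau_m/n$.*

*(iii) The lower bound in (ii) also holds for every TM rule, with a constant independent of $U_{SE}$, $\tau_{rec}$ and $\tau_{fac}$.*

*Proof.* (i) By monotone coupling, the mean efficacy at the constant rate $f_+$ is at least its value $w_-$ at $f_-$. Hence $\mu^*\ge b\lambda\tau_mw_-$. Applying (1) at $f\equiv f_-$ gives $\alpha\ge(b-1)\lambda\tau_m/8$. For $A\equiv1$, use Proposition 1(b) with $J_0=f_+$ and $\varepsilon=1$.

(ii) Put $f_0=(f_-+f_+)/2$, $\beta=(b-1)/(b+1)$ and $\chi(s)=(1-\cos s)/s$. Let $w_0$ and $\mu_0=f_0\tau_mw_0$ be the values at the constant rate $f_0$. Consider the admissible rate
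$$f(-s)=f_0\,[1+\beta\chi(s-1/f_0)].$$
In the past of time $0$ it lies below $f_0$ only at lags $s<1/f_0$, with total deficit at most $\beta/(4f_0)$.

Since the rule is depressing, $w_f\le w_{\min(f,f_0)}$. A train of rate $f_0$ is a train of rate $\min(f,f_0)$ plus independent extra spikes. There are no extra spikes before time $0$ with probability at least $e^{-\beta/(4f_0)}$. As $A\ge0$, it follows that $w_f(t)\le w_0e^{\beta/(4f_0)}$ for $t\le0$.

Now $\chi(s-1/f_0)\le s-0.45/f_0$ for $s\ge0$, and $f_0\tau_m\to0$. Therefore
$$\mu_f(0)\le\mu_0\,e^{\beta/(4f_0)}\,(1-0.45\beta/f_0+\beta\tau_m)\le\mu_0(1-c/\lambda).$$
Inequality (1) gives $\alpha\ge c\tau_m$. This is the claim, because $\tau_m=\pi f_-\tau_m/n$.

For the upper bound take $U_{SE}=\tau_{rec}=1$, so that $A=1-e^{-t_1}$. With $P(s)=\exp[-\int_0^sf(-y)\,dy]\le e^{-\lambda s}$,
$$|J_f(0)-1|=\Big|\int_0^\infty[f(0)e^{-s}-f(-s)]P(s)\,ds\Big|\le\frac{2b}{\lambda}.$$
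Also $A\ge c/\lambda$ with probability at least $3/4$. Proposition 1(b) gives the result.

(iii) Let $f$ increase from $f_-$ to $f_+$ with $f'(t)=(f_+-f_-)(1-\cos t)/(\pi t^2)$. This rate is admissible. The mean resource $X=\mathbb Ex$ satisfies $\dot X=(1-X)/\tau_{rec}-J_f$. Denoting values at the constant rate $f_-$ by a minus subscript, we have almost everywhere
$$J_f-J_-=(X_--X)/\tau_{rec}-\dot X.\tag{3}$$
An added spike raises $u$ and lowers $x$ at all later times. So $X$ is nonincreasing and $X\le X_-$. By (3), $J_f\ge J_-$, and hence $w_f\ge J_-/f_+$.

Advancing $t$ by $dt$ adds spikes with intensity $f'(t-s)\,dt$ at lag $s$. An added spike that is followed by no other lowers $x$ by $Ae^{-s/\tau_{rec}}$. Thus, for almost all $t\in[-2,0]$,
$$-\dot X(t)\ge\int_0^{1/f_+}f'(t-s)\,e^{-f_+s}\,w_f(t-s)\,e^{-s/\tau_{rec}}\,ds\ge cJ_-\min(\tau_{rec},1/\lambda).$$
Integration gives the same lower bound for $X_--X$ on $[-1,0]$. On that interval (3) yields $J_f\ge J_-(1+c/\lambda)$. Hence $\mu^*\ge\mu_-(1+c/\lambda)$, and (1) at $f\equiv f_-$ gives $\alpha\ge c\tau_m$. ∎

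## 5 Detection with facilitation and depression together

Let $\alpha^*$ be the infimum of the fractions detected by rules whose mean efficacy at the constant rate $f_-$ is at least $1/n$. This class contains the two rules used for the upper bounds in Theorem 1. Our main result is the following.

**Theorem 2.** *Fix $b>1$ and let $n\to\infty$ with $f_-\tau_m\le1/n$. Then*
$$\alpha^*=f_-\tau_m\,\exp\Big[-(1+o(1))\frac{n}{\log n}\Big].$$

The exponent does not depend on $b$. By Theorem 1, a rule that approaches it is neither purely depressing nor purely facilitating. The theorem rests on two matching estimates, both proved in the appendix.

**Proposition 2.** *Let $0<\eta\le1/10$ and $L=(1-7\eta)\pi\lambda/\ell$. For large $\lambda$ there is a function $A'$ of the past spike train such that $c\le A'\le C$ and*
$$\Big|\mathbb E_rA'-\frac1{r(0)}\Big|\le2e^{-L}$$
*for every admissible rate $\lambda r$. The constants depend only on $b$ and $\eta$.*

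**Proposition 3.** *Under the standing assumptions, let a rule have mean efficacy at least $1/n$ at the constant rate $f_-$, and let $\mu_-$ be its mean potential at that rate. If $|\mu_f(0)-\mu_-|\le\varepsilon\mu_-$ for all admissible $f$, then*
$$\log(1/\varepsilon)\le(1+o(1))\,\pi\lambda/\ell,$$
*uniformly in the rule.*

*Proof of Theorem 2.* Note that $\pi\lambda/\ell\sim n/\log n$. The rule $A=A'/C$ is bounded below by a constant. It satisfies the hypotheses of Proposition 1(b) with $J_0=\lambda/C$ and $\varepsilon=2be^{-L}$, since $f_+\tau_m(2+L)\to0$. Hence $\alpha^*\le Cf_-\tau_me^{-L}$, and $\eta$ is arbitrary.

Conversely, suppose that a rule in the class detects $\alpha\le1/2$. Since $\mu_f\le1$ and $w_f\le1$, (1) shows that all values of $\mu_f$ lie within $8\alpha$ of each other. As $\mu_-\ge f_-\tau_m/n$, Proposition 3 applies with $\varepsilon=8n\alpha/(f_-\tau_m)$. ∎

The construction does not pay for its accuracy with large amplitudes, so it also works at finite $N$.

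**Corollary.** *Fix $b>1$ and $\eta>0$. Let $N$ be large, $n\ge(\frac12+\eta)\log N\log\log N$ and $f_-\tau_m\le1/n$. Then there is a rule for which the conclusion of Proposition 1(b) holds whenever $M\ge\sqrt N$.*

*Proof.* Use Proposition 2 with a small enough value of its parameter. Then $\varepsilon\le N^{-1/2}$, and the right side of (2) is $o(\sqrt N)$. ∎

## 6 Discussion

The quantity $\kappa_0=\alpha/(f_-\tau_m)$ is the size of a volley relative to the number of afferent spikes in one membrane time constant. In the regime studied here, reaching a small value $\kappa_0$ with depression alone requires of order $1/\kappa_0$ spikes per Nyquist interval. With facilitation and depression together, about $\log(1/\kappa_0)\log\log(1/\kappa_0)$ spikes are sufficient, and within the class of Theorem 2 they are necessary.

This supports the proposal of Mejías and Torres (2006) that the two mechanisms cooperate, in a sense that does not depend on synaptic gain. It also qualifies the proposal. Facilitation of TM type can change constants, but not the order of the sensitivity. Intuitively, depression normalises the current by a lagging estimate of the rate. Removing the lag requires extrapolation, in which some earlier spikes enter with the opposite sign. In the proofs this correction is spread over about $\log n$ time scales, from the interspike interval to the Nyquist interval, which accounts for the logarithm.

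The results are asymptotic, and the convergence may be slow. The near-optimal rule is obtained by duality and may use the whole spike history. We do not claim that a known synapse implements it. We have not treated jitter, stochastic release, inhibition or errors averaged over time. The lower bound of Theorem 2 does not cover rules with mean efficacy below $1/n$.

## Appendix: Analytical derivation of the bounds

### Noise and signal at the neuron

*Proof of Proposition 1(a).* Pass to a subsequence along which $V_{th}/N\to\theta\in[0,\infty]$. With positive probability, independent of $N$, there is no volley in $[-\tau_m,t]$. On that event every output spike in $[0,t]$ is false. The law of large numbers therefore forces
$$\theta\ge(1-\alpha)\int_0^te^{-s/\tau_m}J_f(t-s)\,ds.$$
Shifting $f$ and letting $t\to\infty$ gives $\theta\ge(1-\alpha)\mu^*$.

Resets only lower the potential. A hit at $t$ thus requires
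$$V_{th}/N\le(1-\alpha)\mu_f(t)+\alpha[v(t)+A]+o(1),$$
where $v$ and $A$ belong to the common train and the error tends to zero in probability. Markov's inequality gives $\theta\le(1-\alpha)\mu_f(t)+2\alpha[\mu_f(t)+w_f(t)]$. This proves (1) for $t\ge1$, and for all $t$ by shift invariance. ∎

*Proof of Proposition 1(b).* Let $Y(t)$ be the sum of $v(t)$ over the background, and let $Y_0=(N-M)\tau_mJ_0$. Each summand is at most a shot noise $\Sigma=\sum_ie^{-t_i/\tau_m}$, and Campbell's formula gives $\mathbb E[\Sigma^2e^\Sigma]\le Cf_+\tau_m$. By the Bernstein concentration inequality, at each fixed time,
$$\mathbb P(|Y-Y_0|>D-1)\le N^{-3},\qquad D=\varepsilon N\tau_mJ_0+C\big(\sqrt{Nf_+\tau_m\log N}+\log N\big).$$
Call this event a *deviation*, and take $V_{th}=Y_0+3D$.

By the Mecke formula, the expected number of volleys and background spikes in $[0,t]$ that meet a deviation is at most $2f_+t/N^2$. Suppose there are none. Before the first volley, $V\le Y$. Just after a volley, $V-Y\le4D$. Between volleys, $(V-Y)_+$ decays at least as fast as $e^{-t/\tau_m}$. A background spike more than $\tau_m$ after a volley therefore raises $V$ to at most $Y_0+D+4D/e<V_{th}$. So no false spike occurs.

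Now consider a volley at $t\ge1$, and put $t_*=\tau_m\log(1/\varepsilon)$. Discard the following events:

- $A<A_{min}$;
- another volley in the preceding window of length $t_*+2\tau_m$;
- a deviation at a background spike in that window, at the preceding volley, at $t-t_*$ or at $t$.

Their total probability is at most $\frac14+\frac18+\frac1{8N^2}+\frac3{N^3}\le\frac12$. In the remaining case the neuron integrates freely from $t-t_*$ to $t$. Just before the volley,
$$V\ge Y(t)-\varepsilon Y(t-t_*)\ge Y_0-3D .$$
The volley is a hit if $MA_{min}\ge6D$, which follows from (2). ∎

### Construction of the release rule

From now on $t\ge0$ denotes a lag, and $r(t)$ is the normalised rate at that lag. We shall use
$$S(x)=\int_x^\infty\frac{\sin y}{y}\,dy,\qquad\int_0^\infty S(x)^2dx=\frac\pi2.\tag{4}$$
The second identity is Plancherel's theorem, applied to $S(x)=\int_1^\infty\sin(xy)\,dy/y$.

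If $h\in L^1(0,\infty)$ is complex and $|1-h/\lambda|\le1$, then
$$\Big|\prod_i\Big(1-\frac{h(t_i)}\lambda\Big)\Big|\le1,\qquad\mathbb E_r\prod_i\Big(1-\frac{h(t_i)}\lambda\Big)=e^{-\int hr}.\tag{5}$$
We shall build the rule from these products.

For $\operatorname{Re}z>0$ and $t\ge0$, let $E_z(t)=z^{-1}e^{-t/z}$, and put
$$R_s(z)=\int_0^\infty E_z(t)\,r(s+t)\,dt.$$
For $\operatorname{Re}z<0$ put $R_s(z)=\int_0^\infty E_{-z}(t)r(s-t)\,dt$. Repeated integration by parts shows that both expressions equal $\sum_kr^{(k)}(s)z^k$ when $|z|<1$. Hence $R_s$ is analytic off the slits $\{iy:|y|\ge1\}$, and $R_s(0)=r(s)$. On compact sets avoiding the slits it is bounded uniformly in $r$ and $s$.

Let $\eta$ and $L$ be as in Proposition 2. For a bounded function $\Phi$ of the admissible rate, let $\|\Phi\|_*$ be the infimum of all $K$ for which some complex statistic $\hat A$ satisfies
$$|\hat A|\le K,\qquad\sup_r|\mathbb E_r\hat A-\Phi(r)|\le Ke^{-L}.$$
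This is a seminorm, bounded by $e^L\sup|\Phi|$. It therefore obeys the triangle inequality for integrals of families that are continuous in the supremum norm.

**Lemma 1.** *Put $K_b=e^{1+b/2}$. For $-1/8\le u\le L$ write $\bar u=u+1/2$. There are numbers $\delta_u>0$, continuous in $u$ and with $\bar u/\delta_u\le C\lambda/\ell$, that have the following property. For each fixed $Z$ and all large $\lambda$,*
$$\big\|\exp[-(u+z)\,r(0)+z'R_0(2\delta_u)]\big\|_*\le K_b\,e^{-\eta^2\bar u}$$
*whenever $|z|,|z'|\le Z$ and $\operatorname{Re}z=\operatorname{Re}z'$.*

*Proof of Proposition 2.* Write $1/r(0)=\int_0^\infty e^{-ur(0)}du$. The part $u>L$ is at most $e^{-L}$. We split the rest at two constants $u_1<u_2$.

By Lemma 1, $\|e^{-\zeta r(0)}\|_*\le K_b$ on the circle $|\zeta|=1/8$. Cauchy's formula gives $\|e^{-ur(0)}-1\|_*\le16K_bu$ for $0\le u\le1/16$. With $u_1=1/(64K_b)$,
$$\Big\|\int_0^{u_1}e^{-ur(0)}du-u_1\Big\|_*\le\frac{u_1}8 .$$
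Lemma 1 with $z=z'=0$ gives a constant $u_2$ such that $\|\int_{u_2}^Le^{-ur(0)}du\|_*\le u_1/8$.

For $u_1\le u\le u_2$, take $z=z'=-u\zeta$ with $|\zeta|=Z/u_2$, and compare $\zeta=0$ with $\zeta=1$ by Cauchy's formula. For a large constant $Z$,
$$\big\|e^{-ur(0)}-e^{-uR_0(2\delta_u)}\big\|_*\le\frac{K_b}{Z/u_2-1}\le\frac{u_1}{8u_2}.$$
Define
$$A_0=\int_{u_1}^{u_2}\prod_i\Big(1-\frac u\lambda E_{2\delta_u}(t_i)\Big)du .$$
Every factor lies in $[0,1]$ for large $\lambda$, so $0\le A_0\le u_2$. By (5), $\mathbb E_rA_0=\int_{u_1}^{u_2}e^{-uR_0(2\delta_u)}du$.

The real function $\int_0^Le^{-ur(0)}du-u_1-\mathbb E_rA_0$ thus has seminorm at most $3u_1/8$. Choose a statistic $\hat A$ for it with $K=u_1/2$. Then $A'=u_1+A_0+\operatorname{Re}\hat A$ lies in $[u_1/2,u_2+1]$ and has bias at most $2e^{-L}$. ∎

To prove Lemma 1 we need to correct a purely imaginary kernel so that it satisfies the constraint in (5). Let
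$$\omega(d\theta)=\frac{\delta\,d\theta}{\pi(\delta^2+\theta^2)}$$
be the harmonic measure of the half-plane $\operatorname{Re}p>0$ at $p=\delta$. In the rest of this subsection $\|\cdot\|$ is the norm of $L^2(\omega)$. Hardy spaces are those of the unit disc, transferred by a conformal map that sends $0$ to $\delta$.

**Lemma 2.** *Let $\xi(t,\theta)$ and $\rho(t)$ be real and measurable, with $|\xi|\le\iota\le1/2$ and*
$$\frac{\|\xi(t,\cdot)\|^2}{2(1-\iota)}\le\rho(t)\le\iota .$$
*Then there is a jointly measurable $q(t,p)$, bounded and analytic in $\operatorname{Re}p>0$, such that almost everywhere*
$$q(t,\delta)=\rho(t),\qquad|1-q(t,i\theta)-i\xi(t,\theta)|\le1 .$$
*Moreover, $\operatorname{Re}q\ge0$ and $\|q(t,\cdot)\|_{H^{3/2}}\le C\rho(t)^{2/3}$.*

*Proof.* Fix $t$. Put $\Psi=1-\rho-i\xi$ and $\xi_0=\int\xi\,d\omega$. Write $G\in H^2$ as $g_0+g$ with $g_0$ constant and $g(\delta)=0$. Since $\xi$ is real, its negative Fourier modes carry half of its variance. Hence
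$$\Big|\int\Psi G^2d\omega\Big|\le|1-\rho-i\xi_0|\,|g_0|^2+\sqrt{2(\|\xi\|^2-\xi_0^2)}\,|g_0|\,\|g\|+\iota\|g\|^2 .$$
The right side is at most $|g_0|^2+\|g\|^2=\|G\|^2$, because
$$(1-\iota)\big(1-|1-\rho-i\xi_0|\big)\ge(1-\iota)\rho-\frac{\xi_0^2}2\ge\frac{\|\xi\|^2-\xi_0^2}2 .$$
Polarisation and Riesz factorisation now give $|\int\Psi F\,d\omega|\le\|F\|_{L^1(\omega)}$ for all $F\in H^1$.

Apply the Hahn–Banach theorem to the subspace of $L^1(dt\times\omega)$ whose sections lie in $H^1$. It gives a measurable $w$ with $|w|\le1$ such that $\Psi-w$ annihilates this subspace. For almost every $t$, the function $\Psi-w$ is then in $H^\infty$ and vanishes at $\delta$.

Set $q=\rho+\Psi-w$, so that $1-q-i\xi=w$. The real part of $q$ lies in $[0,2]$ and has mean $\rho$. The last assertion follows from M. Riesz's theorem on conjugate functions. ∎

*Proof of Lemma 1.* We place the desired exponent at an interior point of an analytic family. On one part of the boundary the family has the form (5), and on the other part it can be damped. All $o(1)$ terms below are uniform in $u,z,z'$ and $r$.

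*Step 1: parameters.* Put
$$\psi(p)=\frac2\pi(1+\eta)\arctan[(1+\eta)p],\qquad\mathcal D=\{p:\operatorname{Re}p>0,\ \operatorname{Re}\psi(p)<1\}.$$
The domain $\mathcal D$ is bounded. Its boundary consists of the segment $I=\{i\theta:|\theta|\le1/(1+\eta)\}$, where $\operatorname{Re}\psi=0$, and a circular arc $\Gamma$, where $\operatorname{Re}\psi=1$. Its closure avoids the slits. Hence there are constants $x_*,C_0>0$ such that $|R_s(x\pm p)|\le C_0$ for $p\in\overline{\mathcal D}$ and $0\le x\le x_*$.

Fix $T_0=\min\{1,x_*,\eta^2/(4C_0)\}$ and define
$$\sigma=1+\eta\bar u,\qquad\delta=\delta_u=\min\Big(\frac{T_0}2,\frac{\sigma\ell}{2\lambda}\Big),\qquad j_0=\Big\lfloor\frac{T_0}{2\delta}\Big\rfloor .$$
Let $T=2j_0\delta\in[T_0/2,T_0]$ and $x_j=(2j+1)\delta$. For large $\lambda$ we have $\delta\in\mathcal D$, $\delta\ge1/\lambda$, $\sigma\le\lambda/\ell$ and
$$c\lambda/\ell\le\bar u/\delta\le C\lambda/\ell.\tag{6}$$

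*Step 2: a kernel.* For $|\theta|\le1$ let
$$d(t,\theta)=2\sum_{j=0}^{j_0-1}\operatorname{Im}E_{x_j-i\theta}(t)+\frac\theta\delta E_T(t),\qquad\vartheta=\delta+|\theta| .$$
The function $d$ is odd in $\theta$. We claim that
$$\delta\big(|d(t,\theta)|+|E_{\delta-i\theta}(t)|+E_{2\delta}(t)\big)\le\frac{C\vartheta}{\vartheta+t},\tag{7}$$
$$\delta\,d(t,\theta)=S(t/\theta)+O(\delta/\theta+\theta)\qquad(0<\theta<T).\tag{8}$$

For $0<x\le\theta$,
$$|E_{x-i\theta}(t)|\le\theta^{-1}e^{-tx/(2\theta^2)},\qquad|\partial_xE_{x-i\theta}(t)|\le\theta^{-2}(1+t/\theta)\,e^{-tx/(2\theta^2)}.$$
For $x>\theta\ge0$ we have $|\partial_xE_{x-i\theta}(t)|\le C/(x+t)^2$. Integrating in $\theta$ gives $|\operatorname{Im}E_{x-i\theta}(t)|\le C\theta/(x+t)^2$.

After multiplication by $\delta$, the terms of $d$ with $x_j\le\theta$ therefore contribute at most $C\min(1,\theta/t)$. Those with $x_j>\theta$ contribute at most $C\theta/(\vartheta+t)$, and the last term at most $C\theta/(1+t)$. The two other kernels in (7) are bounded directly from their definition. This proves (7).

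For (8), the sum in $\delta d$ is a midpoint sum for $\int_0^T\operatorname{Im}E_{x-i\theta}(t)\,dx$. Its error is at most $\delta\int_0^\infty|\partial_xE_{x-i\theta}|\,dx\le C\delta/\theta$. The integral over $x>T$ and the term $\theta E_T$ are $O(\theta)$. Finally, $\int_0^\infty\operatorname{Im}E_{x-i\theta}(t)\,dx=S(t/\theta)$, because both sides equal $\pi/2$ at $t=0$ and have $t$-derivative $-\sin(t/\theta)/t$.

Extend the three kernels in (7) by zero to $|\theta|>1$. Integrating the square of (7) shows that each has norm at most $Ck(t)$, where
$$k(t)=[\delta(t+\delta)(1+t)]^{-1/2},\qquad\int_0^tk\le2\sqrt{t/\delta}.\tag{9}$$

*Step 3: a profile over time scales.* Call $\delta\sqrt\ell\le t\le1/\sqrt\ell$ the *main range*. It may be empty. Put $\nu(t)=1/t$ in the main range and $\nu(t)=C_2\,\delta k(t)^2$ elsewhere. The constant $C_2$ is fixed in Step 4. Define $a$ and $W$ by
$$\frac1{a(t)}=\frac1{\bar u}+\frac{1+\eta}{2\lambda\delta}\int_0^t\nu,\qquad W=-a'=\frac{(1+\eta)\,a^2\nu}{2\lambda\delta}.\tag{10}$$

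We have $\int_0^\infty\nu\le\log(1/\delta)+O(\log\ell)$. For either value of the minimum defining $\delta$, it follows that $1/a(\infty)\le1/\bar u+(1+2\eta)/\sigma$ for large $\lambda$. Together with (6), this gives
$$a(t)\ge\max\Big(\frac14,\frac{\eta\bar u}{1+3\eta}\Big),\qquad W(t)\le\frac{C\bar u}{\ell\,(t+\delta)(1+t)}.\tag{11}$$

Let $m$ be the signed measure with an atom of mass $u$ at $0$ and density $-W$ on $(0,\infty)$. Its total variation is at most $2\bar u$, and
$$|m([0,t])|=|a(t)-\tfrac12|\le a(t).$$
For $|\theta|\le1$ define
$$\xi(t,\theta)=\int_{[0,t]}d(t-s,\theta)\,m(ds)+2\operatorname{Im}[zE_{\delta-i\theta}(t)]+\operatorname{Im}(\bar z-z')\,E_{2\delta}(t),$$
and put $\xi=0$ for $|\theta|>1$. By (6), (7) and (11), both $|\xi|$ and $W$ are at most $C\lambda/\ell$.

*Step 4: the variance of $\xi$.* We show that, uniformly in $t$,
$$\|\xi(t,\cdot)\|^2\le(1+o(1))\,a(t)^2\nu(t)/\delta.\tag{12}$$

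The part $s\le t/2$ of the integral and the two terms involving $z$ together have norm at most $C_1\bar uk(t)$, where $C_1$ does not depend on $C_2$. By (9) and (11), the part $s>t/2$ has norm $O(\bar uk(t)/\ell)$. Since $a\ge\eta\bar u/2$, the choice $C_2=(2C_1/\eta)^2$ proves (12) outside the main range.

Now let $t$ lie in the main range, and put $t'=t/\sqrt\ell$. By (9) and (11), the part $s>t'$ has norm $O(\bar u/\sqrt{\ell\delta t})$. Call the rest $\xi_1$. Substituting $\theta=ty$ gives
$$\delta t\,\|\xi_1\|^2=\int_{-\infty}^\infty|\delta\,\xi_1(t,ty)|^2\frac{dy}{\pi[(\delta/t)^2+y^2]}.$$
Here $\delta/t$, $t$ and $t'/t$ are all at most $1/\sqrt\ell$. For fixed $y\ne0$, the quantities $\delta|E_{\delta-ity}(t)|$ and $\delta E_{2\delta}(t)$ tend to zero. So (8) gives
$$\delta\,\xi_1(t,ty)=m([0,t'])\operatorname{sgn}(y)\,S(1/|y|)+o(\bar u).$$

By (7) and the bound $|S(1/|y|)|\le C\min(1,|y|)$, the square of this error, multiplied by the weight, is at most $C\bar u^2/(1+|y|)^2$. By (4), $\int S(1/|y|)^2\,dy/(\pi y^2)=1$. Dominated convergence now yields
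$$\sqrt{\delta t}\,\|\xi(t,\cdot)\|\le a(t')+o(\bar u).$$
Finally, (11) gives $a(t')-a(t)=O(\bar u\log\ell/\ell)$ and $a(t)\ge c\bar u$. This proves (12).

By (10) and (12), Lemma 2 applies to $\xi/\lambda$ with $\rho=W/\lambda$ and $\iota=C/\ell$. Let $q$ be the resulting function. Since $W^{2/3}$ is integrable, $\int q(t,p)r(t)\,dt$ converges absolutely in $H^{3/2}$. For almost every $\theta$, the function
$$h_\theta(t)=i\xi(t,\theta)+\lambda q(t,i\theta)$$
is integrable and satisfies $|1-h_\theta/\lambda|\le1$. It does not depend on $r$.

*Step 5: the analytic family.* For $p\in\mathcal D$ define
$$\begin{aligned}X(p)={}&\int m(ds)\Big\{\sum_{j=0}^{j_0-1}[R_s(x_j-p)-R_s(x_j+p)]+\frac p\delta R_s(T)\Big\}\\&+zR_0(\delta-p)-\bar zR_0(\delta+p)+(\bar z-z')R_0(2\delta)+\lambda\int_0^\infty q(t,p)\,r(t)\,dt .\end{aligned}$$
At $p=\delta$ the braces telescope to $r(s)$, and the two terms containing $W$ cancel. On $I$ we recover the kernel $h_\theta$. That is,
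$$X(\delta)=(u+z)\,r(0)-z'R_0(2\delta),\qquad X(i\theta)=\int h_\theta\,r.\tag{13}$$

We have $1\le R_0(T)\le b$ and $|R_s(T)-R_0(T)|\le b\min(s,1)$. By (11), for large $\lambda$,
$$\int R_s(T)\,m(ds)\ge a(\infty)-\frac b2-O(\bar u/\ell)\ge G:=\eta(1-3\eta)\bar u-\frac b2 .$$
The sum over $j$ contributes at most $2C_0T_0\bar u/\delta$ to $|X|$. The terms with $z$ and $z'$ contribute $O(1)$, which is $o(\bar u/\delta)$ by (6). The last term has nonnegative real part. Therefore, throughout $\mathcal D$,
$$\operatorname{Re}X(p)\ge G\operatorname{Re}p/\delta-\eta^2\bar u/\delta.\tag{14}$$

Put $\Lambda=L+\eta^2\bar u/\delta$ and
$$P(p)=\exp\big\{G(p/\delta-1)-\Lambda[\psi(p)-\psi(\delta)]\big\},\qquad K=e^{-G+\Lambda\psi(\delta)}.$$
Then $P(\delta)=1$ and $|P|=K$ on $I$. By (14), $Pe^{-X}$ is bounded and analytic in $\mathcal D$, with modulus at most $Ke^{-L}$ on $\Gamma$. Its value $e^{-X(\delta)}$ at $\delta$ is its boundary average under the harmonic measure $\omega_{\mathcal D}$ at $\delta$. By (5) and (13), the statistic
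$$\hat A=\int_IP(i\theta)\prod_i\Big(1-\frac{h_\theta(t_i)}\lambda\Big)\,\omega_{\mathcal D}(d\theta)$$
has modulus at most $K$ and estimates $e^{-X(\delta)}$ with bias at most $Ke^{-L}$.

It remains to bound $K$. We have $\psi(\delta)\le\frac2\pi(1+\eta)^2\delta\le\delta$. Hence
$$L\psi(\delta)\le(1-7\eta)(1+\eta)^2\sigma\le(1-5\eta)\sigma,$$
and so
$$\log K\le\frac b2-\eta(1-3\eta)\bar u+(1-5\eta)(1+\eta\bar u)+\eta^2\bar u\le1+\frac b2-\eta^2\bar u .\qquad∎$$

### Limit for general release rules

*Proof of Proposition 3.* We continue the mean potential analytically from admissible rates to a rate that vanishes at the present time. We may assume $\varepsilon\le1$. Fix $0<\eta<\min(1/2,b-1)$ and put
$$\lambda'=(1+\eta)\lambda,\qquad s_0=\lambda^{1-\eta},\qquad\kappa=1/\log(1+s_0).$$

*Step 1: complex rates.* Let $\mathbb E$ refer to a Poisson train of constant rate $\lambda'$. For bounded complex $\varphi\in L^2(0,\infty)$, define the Poisson exponential
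$$\mathcal E(\varphi)=\lim_{T\to\infty}e^{-\lambda'\int_0^T\varphi}\prod_{t_i\le T}[1+\varphi(t_i)].$$
The limit exists in mean square, with $\mathbb E|\mathcal E(\varphi)|^2=e^{\lambda'\|\varphi\|_2^2}$, and it depends analytically on $\varphi\in L^2$. For real $\varphi\ge-1$ it is the density of the Poisson law of rate $\lambda'(1+\varphi)$.

With $v=v(0)$, put
$$H(\varphi)=\frac{\mathbb E[v\,\mathcal E(\varphi)]}{\mu_-}-1,\qquad Q(\varphi)=\int_0^\infty\big(|1+\varphi|-\operatorname{Re}(1+\varphi)\big)\,dt .$$
We have $0\le v\le\sum_ie^{-t_i/\tau_m}$ and $\mu_-\ge\lambda\tau_m/n$. The Mecke formula then gives
$$|H(\varphi)|\le3n\,(1+\|\varphi\|_\infty)\,e^{\lambda'Q(\varphi)}.\tag{15}$$
By hypothesis, $|H(\varphi)|\le\varepsilon$ whenever $\lambda'(1+\varphi)$ is the past of an admissible rate. We shall also use the elementary inequality
$$|\zeta|-\operatorname{Re}\zeta\le\frac{|\zeta-\rho|^2}{2\rho}\qquad(\zeta\in\mathbb C,\ \rho>0).\tag{16}$$
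In particular, $Q(\varphi)\le\|\varphi\|_2^2/2$.

*Step 2: a family of rates.* Let $g(x)=1-\kappa\log(1+x)$ and $\gamma=g^2$. For $\operatorname{Re}s\ge0$ define
$$\varphi_s(t)=\int_0^se^{-xt}\gamma'(x)\,dx .$$
In the right half-plane, $|\gamma'(x)|\le C\kappa(1+|x|)^{-3/4}$, and $e^{-xt}$ has $L^2$ norm $(2\operatorname{Re}x)^{-1/2}$. Integrating along horizontal rays shows that $s\mapsto\varphi_s\in L^2$ is bounded and continuous on the closed half-plane, and analytic inside it. Also $\|\varphi_s\|_\infty\le C|s|$.

By (15), $H(\varphi_s)/(1+s)$ is bounded and analytic. Since $\log|1+s|$ equals its own Poisson integral,
$$\log|H(\varphi_{s_0})|\le\frac1\pi\int_{-\infty}^\infty\log|H(\varphi_{iy})|\,\frac{s_0\,dy}{s_0^2+y^2}.\tag{17}$$

As $\gamma(0)=1$ and $\gamma(s_0)=0$, integration by parts gives
$$1+\varphi_{s_0}(t)=t\int_0^{s_0}e^{-xt}\gamma(x)\,dx\in[0,s_0t].$$
Hence $0\le1+H(\varphi_{s_0})\le\lambda's_0\tau_m^2/\mu_-\le2s_0/\lambda\to0$. The left side of (17) is therefore at least $-\log2$.

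*Step 3: the range $|y|\le1$.* Write $\varphi_{iy}=\varphi^{(1)}+i\varphi^{(2)}$ with real $\varphi^{(j)}$. These functions are defined on the whole line and have spectrum in $[-1,1]$. Their supremum and $L^2$ norms are $O(\kappa)$.

Consider the entire function $\zeta\mapsto H(\varphi^{(1)}+\zeta\varphi^{(2)})$ on the upper half-disc of radius $\sqrt\ell$. On the diameter the rate is admissible for large $\lambda$, so the modulus is at most $\varepsilon$. On the arc, (15) bounds its logarithm by $C\lambda/\ell$. The arc has harmonic measure $O(1/\sqrt\ell)$ at $\zeta=i$. Thus
$$\log|H(\varphi_{iy})|\le-(1-o(1))\log(1/\varepsilon)+o(\lambda/\ell).\tag{18}$$

*Step 4: the range $|y|\ge1$.* By symmetry take $y\ge1$. We claim that
$$Q(\varphi_{iy})\le\frac{C\kappa^2}y\quad(y\ge1),\qquad Q(\varphi_{iy})=\frac{(\pi+o(1))\,\kappa^2}y\quad(\ell\le y\le s_0/\ell),\tag{19}$$
with uniform $o(1)$. By Cauchy's theorem, $1+\varphi_{iy}=\rho-e_y$, where
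$$\rho(t)=\int_0^\infty e^{-x}g(x/t)^2\,dx,\qquad e_y(t)=\int_0^\infty e^{-(x+iy)t}\gamma'(x+iy)\,dx .$$

First, $\rho(t)\ge c\,(|g(1/t)|+\kappa)^2$. For $t\ge1$, use $g(x/t)\ge1/2$ on $0\le x\le1$. For $t\le1$, the function $x\mapsto g(x/t)$ is monotone, with slope at least $\kappa/3$ in absolute value on $[1/2,2]$. Its modulus is therefore at least $|g(1/t)|+\kappa/12$ on one of the intervals $[1/2,3/4]$ and $[3/2,2]$.

Next put $t=w/y$. Then
$$e_y(w/y)=-2\kappa\int_0^\infty e^{-(x+i)w}\,\frac{g(y(x+i))}{1/y+x+i}\,dx,\tag{20}$$
and $|g(y(x+i))-g(y)|\le C\kappa\log(2+x)$. Hence
$$|e_y(w/y)|\le C\kappa\,(|g(y)|+\kappa)\min(w^{-1},w^{-1/4}).$$
Also $|g(y)-g(y/w)|\le\kappa|\log w|$. By (16), the integrand of $Q(\varphi_{iy})$ at $t=w/y$ is at most
$$C\kappa^2(1+|\log w|)^2\min(w^{-2},w^{-1/2}).$$
This is integrable in $w$, which proves the first part of (19).

For $\ell\le y\le s_0/\ell$, both $y$ and $g(y)/\kappa$ tend to infinity. For fixed $w$ we then have $\rho(w/y)/g(y)^2\to1$. By (20) and a rotation of the contour,
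$$\frac{e_y(w/y)}{\kappa g(y)}\to-2\int_1^\infty e^{-ixw}\,\frac{dx}x .$$
The limit has imaginary part $2S(w)$, and $e_y/\rho\to0$. Since $|\zeta|-\operatorname{Re}\zeta=(\operatorname{Im}\zeta)^2/(|\zeta|+\operatorname{Re}\zeta)$, the integrand of $Q$, divided by $\kappa^2$, tends to $2S(w)^2$. Dominated convergence and (4) prove the second part of (19).

*Step 5: conclusion.* From (19),
$$\int_1^\infty\frac{Q(\varphi_{iy})\,dy}{1+y^2/s_0^2}\le\kappa^2\big[(\pi+o(1))\log s_0+O(\log\ell)\big]=(\pi+o(1))\,\kappa .$$
Insert (15) and (18) into (17). The prefactor in (15) contributes $O(\ell)$. We obtain
$$-\log2\le\frac2{\pi s_0}\Big[-(1-o(1))\log\frac1\varepsilon+(\pi+o(1))\,\lambda'\kappa\Big]+O(\ell).$$
Since $s_0\ell=o(\lambda/\ell)$,
$$\log\frac1\varepsilon\le(1+o(1))\,\frac{1+\eta}{1-\eta}\,\frac{\pi\lambda}\ell .$$
As $\eta$ is arbitrary, the proposition follows. ∎
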